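# Sharp Limits for Quantile Prediction with an Integrated Loss in Partially Linear Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lv and Ma fit misspecified partially linear additive models (PLAMs) by minimizing a check loss integrated over quantile levels, and prove that an average of the fits is asymptotically optimal. They assume that each candidate's risk has a well-conditioned Hessian, and give no rate for the average. We study when this assumption can be dropped and which rates are possible. For regular, reflection-symmetric quantile bases, and responses with bounded conditional density and first absolute moment, the answer depends on an index $\gamma$ of the basis and an index $\Gamma$ of the design. The normal, quadratic and logistic bases have $\gamma=1/\sqrt2$, $2/3$ and $1/(2\log 2)$. In a fixed model with $\Gamma\le\gamma$, the Hessian is automatically nonsingular and the excess risk is $O_p(1/n)$. If $\Gamma>\gamma$, no estimator with values in the model beats $n^{-1/2}$ in the worst case; for the normal and logistic bases, this bound lets the range of the response grow at most logarithmically. The automatic Hessian bound extends to spline PLAMs, uniformly in the number of knots, when finitely many covariates have a continuous positive density and the discrete ones satisfy $\Gamma\le\gamma$. Finally, we construct $S$ PLAMs satisfying the conditions of Lv and Ma for which every choice of weights has worst-case regret at least of order $\sqrt{\log S/n}$. Their criterion attains this order.

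*Key words and phrases:* B-splines, Integrated check loss, Minimax lower bound, Misspecification, Model averaging.

## 1. Introduction

Quantile regression coefficient modeling (Frumento and Bottai, 2016) expands each regression coefficient in a few known functions of the quantile level, and fits all levels by one integrated loss. Lv and Ma (preprint; LM hereafter) use it to fit several PLAMs, which differ in the covariates that enter nonlinearly, and then average the fits. Their Proposition 1 gives a convergence rate for the candidates. Their Theorem 1 shows that the prediction error of the average is $1+o_p(1)$ times that of the best average.

Both results use Condition (C4) of LM, which bounds from below the Hessian of each candidate's risk at its pseudo-true parameter. Such conditions are standard for misspecified quantile regression (Angrist et al., 2006; Lu and Su, 2015). They are hard to assess, because they concern the density of the response along an unknown surface that is not a conditional quantile. At a single level they cannot simply be omitted, since a gap in the response distribution makes the risk flat.

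Related work does not settle whether the integrated loss needs such a condition. Gu et al. (2025) sharpen the optimality of quantile model averaging, taking a convergence rate for the candidates as an assumption. For monotone forecasts, the integrated loss is half the continuous ranked probability score. For that score, Dombry and Zaoui (2024) give upper bounds of root-$n$ type for fitting and aggregation, and Berrisch and Ziel (2023) study online aggregation. Lecué (2007) shows that $\sqrt{\log S/n}$ is the optimal rate for aggregating $S$ given classifiers under the hinge loss, absent a margin condition. His candidates can be chosen freely, whereas ours are fitted to the data.

We make three contributions. First, we show that the integrated loss creates its own curvature, up to a sharp threshold. For a bounded basis and a fixed model, the Hessian condition holds for all responses with bounded conditional density and first absolute moment if and only if $\Gamma\le\gamma$. Beyond the threshold, the minimax excess risk within the model is of order $n^{-1/2}$. Second, we extend the curvature bound to additive splines with a growing number of knots. For a fixed number of covariates with a continuous positive density, and a discrete part below the threshold, this removes (C4) and gives a fast regret rate for both candidate strategies of LM. Third, for general candidate lists, we show that even (C4) does not allow the $o_p(1)$ in their Theorem 1 to be improved beyond $\sqrt{\log S/n}$.

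Section 2 defines the estimators and the two indices. Section 3 states the results, Section 4 computes the indices, and Section 5 concludes. The proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Model and Estimation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Let $\mathcal B\subset L^2(0,1)$ be the span of a fixed basis $b(\tau)\in\mathbb R^K$, which we may take orthonormal. Write $\|g\|$ for the norm of $L^2(0,1)$. Unmarked integrals are over $\tau\in(0,1)$.

A *design space* $V$ is a finite-dimensional space of bounded functions of $X$ that contains the constants. Functions that agree almost surely are identified. The corresponding model is
$$V\otimes\mathcal B=\Big\{q(x,\tau)=\sum_{l=1}^K v_l(x)b_l(\tau):v_l\in V\Big\}.$$
Put $\|q\|_2^2=E\|q(X)\|^2$ and $\|q\|_\infty=\operatorname{ess\,sup}\|q(X)\|$, where $q(x)=q(x,\cdot)$.

In a PLAM, each nonlinear covariate contributes to $V$ the splines of a fixed order $d\ge3$ with equally spaced knots and dimension $J$. The other covariates enter linearly.

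With $\rho_\tau(u)=u(\tau-1\{u<0\})$, define
$$\ell(g,y)=\int\rho_\tau\{y-g(\tau)\}d\tau,\qquad R(q)=E\ell\{q(X),Y\},\qquad \mathcal E_V(q)=R(q)-\inf_{V\otimes\mathcal B}R .$$
Let $R_n$ be the sample version of $R$, and let $\hat q$ minimize $R_n$ over $V\otimes\mathcal B$. As in LM, monotonicity in $\tau$ is not imposed.

Given candidate spaces $V_1,\dots,V_S$, let $\hat\mu_s$ be their fits and $\phi_s$ their numbers of regressors, with $\bar\phi=\max_s\phi_s$. For $w$ in the unit simplex $\mathbb W$, put $\hat\mu_w=\sum_sw_s\hat\mu_s$. LM choose
$$\hat w\in\arg\min_{w\in\mathbb W}\Big\{R_n(\hat\mu_w)+n^{-1}\lambda_n\sum_sw_s\phi_s\Big\},\qquad\lambda_n\ge0. \tag{2.1}$$
Their prediction error $\mathrm{OAQPE}_n(w)$ is $R(\hat\mu_w)$. We study the regret
$$\mathrm{Reg}(w)=R(\hat\mu_w)-\inf_{w'\in\mathbb W}R(\hat\mu_{w'}).$$

### 2.2 Two Indices

The index of the basis and the index of the design are
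$$\gamma=\max_{g\in\mathcal B\setminus\{0\}}\frac{\int(2\tau-1)g(\tau)d\tau}{\int|g(\tau)|d\tau},\qquad
\Gamma(V)=\sup_{v\in V\setminus\{0\}}\ \inf_{h\in V:\,Eh=1}E\big[|h|\,1\{v=0\}\big]. \tag{2.2}$$
Neither involves the response. Roughly, the estimating equations force the fitted quantile curves to sweep through a fraction $\gamma$ of the response distribution, and the swept mass generates curvature. The index $\Gamma$ measures how much of this requirement can be met on the set where some contrast $v$ vanishes.

## 3. Theoretical results

We use the following conditions.

**(A1)** The space $\mathcal B$ consists of continuously differentiable functions on $(0,1)$. It contains the constants and a strictly increasing function, and is closed under $g(\tau)\mapsto g(1-\tau)$. There is $k\ge1$ such that, for every compact interval $I\subset(0,1)$,
$$\mathrm{Leb}\{\tau\in I:|g(\tau)|\le t\|g\|\}\le C_It^{1/k}\qquad(g\in\mathcal B\setminus\{0\},\ t>0).$$

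**(A2)** The conditional density of $Y$ satisfies $f(y\mid X)\le1$, and $E(|Y|\mid X)\le L$, where $L\ge1$. For a given law of $X$, $\mathcal P_L$ denotes the class of these distributions.

**(A3)** $X=(U,D)$, where $U\in[0,1]^{p_0}$ with $p_0$ fixed, and the vector $D$ has finite support $\mathcal D$. The joint density is continuous and positive on $[0,1]^{p_0}\times\mathcal D$. Only coordinates of $U$ enter nonlinearly.

Condition (A1) holds for the three bases of LM (Section 4.1) and implies $1/2<\gamma<1$. The bound 1 in (A2) is a choice of units. The density of $Y$ need not be smooth and may vanish on arbitrary sets.

The property of interest is that $R$ has a unique minimizer $q^*$ in $V\otimes\mathcal B$ and
$$E\int f\{q(X,\tau)\mid X\}\,\delta(X,\tau)^2d\tau\ \ge\ \Lambda\|\delta\|_2^2
\quad\text{for all }q,\delta\in V\otimes\mathcal B\text{ with }\|q-q^*\|_\infty\le r_0. \tag{3.1}$$
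At $q=q^*$, this reads $\boldsymbol A^{(s)}\succeq\Lambda\boldsymbol\Sigma^{(s)}$ in the notation of LM. For normalized regressors it is the Hessian bound in their (C4).

Let $L_n$ be the smallest $L\ge1$ with $\int(|b(\tau)|-L)_+d\tau\le n^{-1/2}$. Then $L_n$ is $O(1)$ for a bounded basis, $O(\sqrt{\log n})$ for the normal basis, and $O(\log n)$ for the logistic basis. The $O_p$ statements in Theorems 1 and 2 are uniform over $\mathcal P_L$.

**Theorem 1.** *Fix the law of $X$ and a design space $V$, and assume (A1).*

*(i) Suppose $\Gamma(V)\le\gamma$. For each fixed $L$ there are $\Lambda,r_0>0$ such that (3.1) holds throughout $\mathcal P_L$, and*
$$\|\hat q-q^*\|_2=O_p(n^{-1/2}),\qquad \mathcal E_V(\hat q)=O_p(n^{-1}).$$
*If $\Gamma(V)<\gamma$, one may take $\Lambda=cL^{-(2k+1)}$, with $c$ and $r_0$ free of $L$. Then $\mathcal E_V(\hat q)=O_p(L^{2k+1}/n)$ whenever $L^{2k+1}=o(\sqrt n)$.*

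*(ii) Suppose $\Gamma(V)>\gamma$. There are $c,C>0$ such that, for all $n$, all $L\ge CL_n$, and every estimator $\tilde q$ with values in $V\otimes\mathcal B$,*
$$\sup_{P\in\mathcal P_L}P\{\mathcal E_V(\tilde q)\ge cL/\sqrt n\}\ge1/4. \tag{3.2}$$
*This order is attained, since $\mathcal E_V(\hat q)=O_p(L/\sqrt n)$. If $b$ is bounded and $L$ is large, the minimizer of $R$ is not unique for some $P\in\mathcal P_L$.*

**Remark 1.** For bounded bases and large fixed $L$, Theorem 1 classifies every design, including those with $\Gamma=\gamma$. For the normal and logistic bases, take $L=(\log n)^2$. The excess risk is then at most $n^{-1+o(1)}$ when $\Gamma<\gamma$, while its minimax order is $n^{-1/2+o(1)}$ when $\Gamma>\gamma$.

**Remark 2.** Taking $h=1$, or $h=v/Ev$ when $Ev\neq0$, gives
$$\Gamma(V)\le\sup\{P(v=0):v\in V\setminus\{0\},\ Ev=0\}.$$
The slow case is therefore exceptional. It needs a hyperplane through the mean of the regressors that carries probability above $\gamma$. It does occur for exchangeable dummy variables (Section 4.2).

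The constants in Theorem 1 depend on $V$. The next result controls them as the number of knots grows. Let $V_D$ be the space of affine functions of $D$.

**Theorem 2.** *Assume (A1) and (A3).*

*(i) Suppose $\Gamma(V_D)\le\gamma$, which holds in particular when there are no discrete covariates. Fix $L$. For all large $J$, every PLAM satisfies (3.1) throughout $\mathcal P_L$, with $\Lambda$ and $r_0$ free of $J$. If $J\to\infty$ and $(1+\lambda_n)J^2=o(n)$, the fits and their population counterparts $q_s^*$ satisfy*
$$\max_s\|\hat\mu_s-q_s^*\|_2=O_p(\sqrt{J/n}).$$
*If, in addition, one candidate space contains all the others, then, even for a data-dependent list of candidates,*
$$\mathrm{Reg}(\hat w)=O_p\{(1+\lambda_n)J/n\}. \tag{3.3}$$

*(ii) Suppose $\Gamma(V_D)>\gamma$ and $U$ is independent of $D$. Then (3.2) holds for every PLAM space $V$ and all $L\ge CL_n$, with $c,C$ free of $J$.*

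**Remark 3.** Strategies A and B of LM both have a largest candidate, so (3.3) applies to them without any part of (C4). Under (A2) every predictor has $R\ge1/16$, because $E(|Y-z|\mid X)\ge1/4$ for all $z$. Hence (3.3) also bounds the $o_p(1)$ term in their Theorem 1. In part (ii), the benchmark is the best predictor in the model, rather than the best average of the fits.

We now turn to general candidate lists, where $S$ and the number of covariates may grow. Put $\nu(V)=\sup\{\|v\|_\infty:v\in V,\ Ev^2=1\}$.

**Proposition 1.** *Let $S\ge2$, $E|Y|<\infty$ and $\nu=\max_s\nu(V_s)$, with nonrandom candidate spaces. Suppose there are nonrandom $q_s\in V_s\otimes\mathcal B$ with $\max_s\|q_s\|_\infty=O(1)$ and $\max_s\|\hat\mu_s-q_s\|_2=O_p(1/\nu)$. Then*
$$\mathrm{Reg}(\hat w)\le O_p\big(\sqrt{\log S/n}\big)+\lambda_n(\bar\phi-\min_s\phi_s)/n .$$

This bound follows from standard arguments. The next theorem shows that it is sharp even when every candidate is well conditioned.

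**Theorem 3.** *Let $\mathcal B$ be spanned by $(1,\Phi^{-1}(\tau))$, by $(1,\tau,\tau^2)$, or by $(1,\log\{\tau/(1-\tau)\})$. Let $S=S_n\ge2$ and $J=J_n$ satisfy $(S+J)^2\log S=o(n)$. There are $S$ PLAMs in $S+1$ covariates, and distributions $P_1,\dots,P_S$ depending on $n$, with the following properties.*

*(i) The response is uniformly bounded, and Conditions (C1)–(C4) of LM hold under each $P_j$ with constants free of $n$ and $j$.*

*(ii) Every data-dependent $\tilde w\in\mathbb W$ satisfies*
$$\liminf_{n\to\infty}\ \max_{j\le S}P_j\Big\{R(\hat\mu_{\tilde w})-\min_sR(\hat\mu_s)\ge10^{-3}\sqrt{\log S/n}\Big\}\ge0.15 .$$

*(iii) The weights (2.1) satisfy $\mathrm{Reg}(\hat w)=O_p(\sqrt{\log S/n})$, uniformly in $j$.*

**Remark 4.** The remaining assumptions of LM restrict only the growth of $S$, $J$ and $\lambda_n$. They hold, for example, when $S\asymp n^{1/5}$, $J\asymp n^{1/9}$ and $\lambda_n=\log(n)/2$. The risks in the example are bounded in probability, so no weighting rule reduces the $o_p(1)$ in their Theorem 1 to $o_p(\sqrt{\log S/n})$ uniformly under their conditions. The covariates in the example have no joint density, which LM permit and (A3) excludes.

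## 4. Implementation details

### 4.1 Selection of basis functions

Call $g$ *odd* if $g(1-\tau)=-g(\tau)$. Replacing $g$ by its odd part preserves the numerator in (2.2) and does not increase the denominator. Hence $\gamma$ is attained at an odd function.

Since $|2\tau-1|<1$ on $(0,1)$, we have $\gamma<1$. The odd part of a strictly increasing function is strictly increasing, so Chebyshev's integral inequality on $(1/2,1)$ gives $\gamma>1/2$.

In each basis of LM, the odd functions are the multiples of a single increasing $g$.

| Basis | $g$ | $\int(2\tau-1)g$ | $\int\lvert g\rvert$ | $\gamma$ |
|---|---|---|---|---|
| Normal | $\Phi^{-1}(\tau)$ | $1/\sqrt\pi$ | $\sqrt{2/\pi}$ | $1/\sqrt2$ |
| Quadratic | $2\tau-1$ | $1/3$ | $1/2$ | $2/3$ |
| Logistic | $\log\{\tau/(1-\tau)\}$ | $1$ | $2\log2$ | $1/(2\log2)$ |

The normal and logistic bases satisfy (A1) with $k=1$, because $g'$ is bounded below. Polynomials of degree less than $K$, where $K\ge2$, satisfy it with $k=K-1$, by the Remez inequality. For these polynomials,
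$$1/(4K^2)\le1-\gamma\le2\pi^2/K^2. \tag{4.1}$$

For the left inequality, the Legendre expansion gives $\sup|g|\le K^2\int|g|$. So at least half of $\int|g|$ comes from levels at distance at least $1/(4K^2)$ from the endpoints, where $1-|2\tau-1|\ge1/(2K^2)$.

For the right inequality, let $m=\lceil K/2\rceil$. Take for $g$ the squared Lagrange polynomial of the largest node of the $m$-point Gauss rule. The ratio in (2.2) then equals the largest zero of the Legendre polynomial of degree $m$, which exceeds $\cos\{\pi/(m+1/2)\}$ (Szegő, 1975, Section 6.21).

By (4.1), of order $(1-\Gamma)^{-1/2}$ polynomial terms are necessary and sufficient for automatic curvature. Enlarging the basis can thus improve the worst-case excess risk from $n^{-1/2}$ to $n^{-1}$.

### 4.2 A design with two dummy variables

Let $D_1,D_2\in\{-1,1\}$ have mean zero and correlation $\varrho\in(-1,1)$. A nonzero affine function vanishes at no more than two vertices of the square.

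If its zeros lie in an edge, the infimum in (2.2) is zero, because the indicator of the opposite edge is affine. If they form a diagonal, the infimum is the probability of that diagonal, because every affine $h$ with $Eh=1$ averages to 1 on it. Therefore
$$\Gamma(V_D)=(1+|\varrho|)/2 .$$
The critical value of $|\varrho|$ is $\sqrt2-1$ for the normal basis, $1/3$ for the quadratic basis, and $1/\log2-1$ for the logistic basis.

## 5. Concluding Remarks

Under (A1) and (A2), the Hessian condition for integrated loss estimation follows from an inequality that involves only the basis and the covariates. When the inequality fails, no estimator within the model has a uniformly fast rate, in the sense of Theorem 1(ii). Theorem 3 shows that curvature of the individual candidates does not pass to their averages.

Two questions remain. For unbounded bases with $\Gamma>\gamma$, we have not determined the rate when $L$ is fixed. Theorem 2 also keeps the number of covariates fixed, and we have not tracked the dependence of its constants on that number.

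## Supplementary Material

### S1. Preliminaries

Constants $c,C$ may change between occurrences and never depend on $n$, $J$ or $S$. The loss $\ell$ is convex and 1-Lipschitz in each argument. Equivalence of norms on $\mathcal B$ gives $c_0>0$ with
$$c_0\|g\|-|y|\le\ell(g,y)\le\|g\|+|y|. \tag{S.1}$$
Under (A2), minimizers $q^*$ of $R$ therefore exist, and $E\|q^*(X)\|\le2L/c_0$.

Let $F$ be the conditional distribution function of $Y$. Taylor's formula gives
$$R(q+\delta)-R(q)=E\int\{F(q\mid X)-\tau\}\delta\,d\tau+\int_0^1(1-t)\,E\int f(q+t\delta\mid X)\delta^2\,d\tau\,dt. \tag{S.2}$$

Fix $q\in V\otimes\mathcal B$, write $\phi=\dim V$, and let
$$Z(r)=\sup_{\delta\in V\otimes\mathcal B,\ \|\delta\|_2\le r}|(R_n-R)(q+\delta)-(R_n-R)(q)|.$$
For each $\tau$, the function $\delta(\cdot,\tau)\in V$ has $L^2$ norm at most $r|b(\tau)|$. Apply symmetrization and contraction at each $\tau$, and integrate. Since $\|\delta\|_\infty\le\nu(V)r$, the bounded differences inequality also applies (Boucheron et al., 2013). We obtain
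$$EZ(r)\le4r\sqrt{K\phi/n},\qquad P\big\{Z(r)>EZ(r)+r\nu(V)\sqrt{2t/n}\big\}\le e^{-t}. \tag{S.3}$$

We use standard facts about the B-splines $B_1,\dots,B_J$ (DeVore and Lorentz, 1993). They are nonnegative, sum to one, and have integrals of order $1/J$. Each is supported on at most $d$ consecutive knot intervals.

Let $I\subset\operatorname{supp}B_l$ be a knot interval, and let $I'\subset I$ be measurable with $\mathrm{Leb}(I')\ge c/J$. Local linear independence and the Remez inequality give
$$|\beta_l|\le CJ\int_{I'}\Big|\sum_m\beta_mB_m(u)\Big|du, \tag{S.4}$$
where $C$ depends only on $c$ and $d$. Applied coordinatewise, this also holds for coefficients in $\mathcal B$.

### S2. Three lemmas

Say that $V$ *covers at level $a$*, with constants $H\ge1$ and $\kappa>0$, if the following holds. Whenever a measurable set $G$ of covariate values satisfies
$$E[|h|1_G]\ge a\quad\text{for all }h\in V\text{ with }Eh=1,\ E|h|\le H, \tag{S.5}$$
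we have $E[v^21_G]\ge\kappa Ev^2$ for all $v\in V$. This is related in spirit to the small-ball condition of Mendelson (2015).

**Lemma 1.** *(a) A fixed $V$ covers at every level $a>\Gamma(V)$.*

*(b) Assume (A3), and let $a>\max\{1/2,\Gamma(V_D)\}$. For all large $J$, every PLAM space covers at level $a$, with constants free of $J$.*

*Proof.* (a) Let $Ev_0^2=1$. Choose $h$ with $Eh=1$ and $E[|h|1\{v_0=0\}]<a$. Then choose $t>0$ with $a':=E[|h|1\{|v_0|\le2t\}]<a$. If $E[|h|1_G]\ge a$, then
$$P(G\cap\{|v_0|>2t\})\ge(a-a')/\|h\|_\infty .$$
Hence $E[v^21_G]\ge t^2(a-a')/\|h\|_\infty$ whenever $\|v-v_0\|_\infty<t$. Finitely many such neighborhoods cover the unit sphere of $V$. Take $H$ to be the largest of the corresponding values of $E|h|$, and $\kappa$ the smallest of the lower bounds.

(b) Let $V_0\subset V$ be the space of affine functions of the linear covariates. An element of $V_0$ that involves a coordinate of $U$ vanishes with probability zero. Hence $\Gamma(V_0)\le\Gamma(V_D)$. Take $H$ from part (a) for $V_0$, and let $G$ satisfy (S.5). Write $v=v_0+\sum_jv_j(U_j)$, with $v_0\in V_0$ and splines $v_j$, and put $Q=E[v^21_G]$.

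Fix a nonlinear coordinate $j$. Let $a_1=(a+1/2)/2$ and $\mathcal T=\{u:P(G\mid U_j=u)\ge a_1\}$. Apply (S.5) to $h=B_l(U_j)/EB_l(U_j)$, which satisfies $0\le h\le CJ$. This gives $a\le a_1+E[h1\{U_j\in\mathcal T\}]$, and so
$$\mathrm{Leb}(\mathcal T\cap\operatorname{supp}B_l)\ge c/J\quad\text{for every }l. \tag{S.6}$$

Let $\Pi_u$ be the conditional law of the other covariates given $U_j=u$. By (A3), these laws have uniformly bounded density ratios. There is also an integer $m$ such that $\mathrm{TV}(\Pi_u,\Pi_{u'})\le a_1-1/2$ whenever $|u-u'|\le2/m$.

For such $u,u'\in\mathcal T$, the sections of $G$ satisfy $\Pi_u(G_u\cap G_{u'})\ge a_1-1/2>0$. Square the identity $v_j(u)-v_j(u')=v(u,z)-v(u',z)$ and integrate over this intersection. We get
$$|v_j(u)-v_j(u')|^2\le C\{e(u)+e(u')\},\qquad e(u)=E[v^21_G\mid U_j=u]. \tag{S.7}$$

Split $[0,1]$ into $m$ equal blocks. For large $J$, each block contains at least $cJ$ disjoint B-spline supports, so it meets $\mathcal T$ in measure at least $c$ by (S.6). Integrate (S.7) over pairs of points of $\mathcal T$ in the same block or in adjacent blocks. This bounds by $CQ$ both the variance of $v_j$ on $\mathcal T$ within each block and the squared differences of adjacent block means. As $m$ is fixed, there is a constant $\alpha_j$ with
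$$\int_{\mathcal T}(v_j-\alpha_j)^2du\le CQ .$$

Write $v_j-\alpha_j=\sum_l\beta_lB_l$. By (S.6), each $\operatorname{supp}B_l$ contains a knot interval $I_l$ that meets $\mathcal T$ in measure at least $c/J$. Each interval is used at most $d$ times. By (S.4) and the Cauchy–Schwarz inequality,
$$E(v_j-\alpha_j)^2\le\frac CJ\sum_l\beta_l^2\le C\sum_l\int_{\mathcal T\cap I_l}(v_j-\alpha_j)^2du\le CQ .$$

Thus $\tilde v_0=v_0+\sum_j\alpha_j\in V_0$ satisfies $E(v-\tilde v_0)^2\le CQ$. Part (a) gives $E\tilde v_0^2\le CE[\tilde v_0^21_G]\le CQ$. Hence $Ev^2\le CQ$. ∎

**Lemma 2.** *Under (A2), every minimizer satisfies $\|q^*\|_\infty\le CL$, with $C$ free of $L$. This holds for a fixed $V$, and also for PLAM spaces under (A3), uniformly in $J$.*

*Proof.* For fixed $V$, use $E\|q^*(X)\|\le CL$ and equivalence of norms. For splines we use exponential localization, a device familiar from sup-norm bounds for least squares projections (Douglas et al., 1975).

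Fix a nonlinear coordinate $j$, and let $z$ denote the other covariates. Write $q^*(u,z)=q_j(u)+\bar q(z)$, where $\bar q(z)=\int_0^1q^*(u,z)du$ and $q_j=\sum_l\beta_lB_l$ with $\beta_l\in\mathcal B$. By (A3), $E(\|\bar q\|\mid U_j)\le CL$.

Fix an index $l_0$ and $\vartheta\in(1/2,1)$. Define
$$\omega_l=\vartheta^{|l-l_0|},\quad\omega=\sum_l\omega_lB_l\in(0,1],\quad\delta=\sum_l\omega_l\beta_lB_l,\quad M=\sum_l\omega_l\|\beta_l\|.$$
On $\operatorname{supp}B_l$ we have $\omega\ge2^{1-d}\omega_l$ and $|\omega-\omega_l|\le C(1-\vartheta)\omega_l$. Together with (S.4), this yields
$$E[\omega\|q_j\|]\ge\frac{cM}J,\qquad E\|\delta-\omega q_j\|\le\frac{C(1-\vartheta)M}J,\qquad E\omega\le\frac C{J(1-\vartheta)},$$
with constants free of $\vartheta$.

Now $q^*-\omega q_j=(1-\omega)q^*+\omega\bar q$. Optimality of $q^*$, convexity and (S.1) give
$$\begin{aligned}0\le R(q^*-\delta)-R(q^*)&\le E[\omega\{\ell(\bar q,Y)-\ell(q^*,Y)\}]+E\|\delta-\omega q_j\|\\&\le CL\,E\omega-c_0E[\omega\|q_j\|]+E\|\delta-\omega q_j\|.\end{aligned}$$
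Thus $cM\le CL/(1-\vartheta)+C(1-\vartheta)M$. Fixing $\vartheta$ close to 1 gives $\|\beta_{l_0}\|\le M\le CL$.

Since $l_0$ was arbitrary, $\|q_j\|_\infty\le CL$. The remainder $q^*-\sum_jq_j$ lies in the fixed space $V_0\otimes\mathcal B$, where equivalence of norms applies. ∎

**Lemma 3.** *Assume (A1) and (A2), and let $T\ge1$. There is $\beta_T\in(0,1)$, depending only on $T$ and $\mathcal B$, with the following property. Suppose a minimizer has $\|q^*\|_\infty\le T$, and $V$ covers at a level $a<\gamma/\beta_T$ with constants $H,\kappa$. Then $q^*$ is unique and (3.1) holds, with $\Lambda,r_0$ depending only on $(\mathcal B,a,H,\kappa,T)$. If $a<\gamma$, one may take $\Lambda=cT^{-(2k+1)}$, with $c,r_0$ free of $T$.*

*Proof.* Choose an odd $g_*\in\mathcal B$ with $\int|g_*|=1$ and $\int(2\tau-1)g_*=\gamma$. Put $F_x(\tau)=F\{q^*(x,\tau)\mid x\}$ and
$$A(x)=2\int g_*F_x\,d\tau=2\int_{1/2}^1g_*(\tau)\{F_x(\tau)-F_x(1-\tau)\}d\tau .$$
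The derivative of $R$ at $q^*$ vanishes in the direction $h(x)g_*(\tau)$. By (S.2),
$$E[hA]=\gamma\,Eh\qquad(h\in V). \tag{S.8}$$

We bound $A$ in two ways. First, $F_x$ is $CT$-Lipschitz on $[1/4,3/4]$. So $|F_x(\tau)-F_x(1-\tau)|\le1/2$ on some interval $[1/2,1/2+s_T]$ that does not depend on $x$. By (A1),
$$|A(x)|\le\beta_T:=1-\int_{1/2}^{1/2+s_T}|g_*|\,d\tau<1 .$$

Second, set $\beta=1$ if $a<\gamma$ and $\beta=\beta_T$ otherwise. Put $\eta=(\gamma-\beta a)/(2H)>0$. Choose $I=[\epsilon,1-\epsilon]$ with $\int_{I^c}|g_*|\le\eta$. Let $G$ be the set of $x$ for which the oscillation of $F_x$ on $I$ is at least $\eta$. Outside $G$ we have $|A|\le2\eta$.

If $Eh=1$ and $E|h|\le H$, then (S.8) gives $\gamma\le\beta E[|h|1_G]+2\eta H$. So $G$ satisfies (S.5). Applying the covering property to each coordinate of $\delta$ gives
$$E[1_G\|\delta(X)\|^2]\ge\kappa\|\delta\|_2^2 . \tag{S.9}$$

Choose $r_0\le1$ such that $\sup_I|g|\le\eta/4$ for all $g\in\mathcal B$ with $\|g\|\le r_0$. Let $\|q-q^*\|_\infty\le r_0$ and $x\in G$. The oscillation of $F\{q(x,\cdot)\mid x\}$ on $I$ is at least $\eta/2$. Hence
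$$\eta/2\le\int_If(q\mid x)|\partial_\tau q|\,d\tau\le CT\int_If(q\mid x)\,d\tau .$$
The last integral is thus at least $m:=\eta/(2CT)$.

Take $t=\{m/(2C_I)\}^k$, and suppose $\delta(x)\neq0$. By (A1) and $f\le1$, the levels with $|\delta(x,\tau)|\le t\|\delta(x)\|$ contribute at most $m/2$ to that integral. Therefore
$$\int f(q\mid x)\delta^2d\tau\ge\tfrac12mt^2\|\delta(x)\|^2=cT^{-(2k+1)}\|\delta(x)\|^2 .$$
With (S.9), this proves (3.1). Uniqueness follows from (S.2) and convexity. When $a<\gamma$, none of $\eta$, $I$, $r_0$ and $c$ depends on $T$. ∎

### S3. Proofs of Theorems 1(i) and 2(i)

Take $T=CL$ from Lemma 2 and $a\in(\gamma,\gamma/\beta_T)$. Since $\gamma>1/2$, Lemma 1 applies in both settings, and Lemma 3 gives (3.1). If $\Gamma(V)<\gamma$ in Theorem 1, take instead a fixed $a\in(\Gamma(V),\gamma)$ to obtain the stated dependence on $L$.

By (S.2) and (3.1), $R(q^*+\delta)-R(q^*)\ge\Lambda\|\delta\|_2^2/2$ whenever $\|\delta\|_\infty\le r_0$. For a nonrandom $\Delta\ge0$, set
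$$r=M\big(\Lambda^{-1}\sqrt{\phi/n}+\sqrt{\Delta/\Lambda}\big).$$
Center $Z$ at $q^*$. By (S.3) and Markov's inequality, $Z(r)+\Delta<\Lambda r^2/2$ with probability at least $1-C/M$ for large $M$.

On this event, if $\nu(V)r\le r_0$, then $R_n(q^*+\delta)>R_n(q^*)+\Delta$ on the sphere $\|\delta\|_2=r$. By convexity, every $\tilde q\in V\otimes\mathcal B$ with $R_n(\tilde q)\le R_n(q^*)+\Delta$ satisfies
$$\|\tilde q-q^*\|_2<r,\qquad\mathcal E_V(\tilde q)\le Z(r)+\Delta\le\Lambda r^2/2 . \tag{S.10}$$
Taking $\Delta=0$ proves Theorem 1(i).

Under (A3), there are at most $2^{p_0}$ PLAM spaces. Each has $\phi\le CJ$ and $\nu(V)^2\le CJ$. The latter follows from (S.4), since the design law is comparable to a product measure under which the centered components are orthogonal. So (S.10) holds for all these spaces simultaneously, and $\Delta=0$ gives the rate for the candidates.

If a candidate space $V$ contains the others, then $\hat\mu_w\in V\otimes\mathcal B$ for all $w$. Comparing $\hat w$ with the vertex for $V$ in (2.1) gives $R_n(\hat\mu_{\hat w})\le R_n(q^*)+C\lambda_nJ/n$. Apply (S.10) with $\Delta=C\lambda_nJ/n$; the growth condition ensures $\nu(V)r\to0$. Since $\mathrm{Reg}(\hat w)\le\mathcal E_V(\hat\mu_{\hat w})$, (3.3) follows. ∎

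### S4. Proofs of Theorems 1(ii) and 2(ii)

We move the response far away on the set where one contrast is nonzero, and show that the fit does not follow. The coercivity argument is akin to the design conditions used in the breakdown analysis of $L_1$ regression (He et al., 1990; Mizera and Müller, 1999).

*Construction.* Since $\Gamma(V)>\gamma$, there are $a>\gamma$ and $v\in V$ with $\|v\|_\infty=1$ such that $G=\{v=0\}$ satisfies
$$E[|h|1_G]\ge a|Eh|\qquad(h\in V). \tag{S.11}$$
Let $\xi\in\{-1,1\}$ have $P_\theta(\xi=1\mid X)=\{1+\theta v(X)\}/2$. Let $e$ be independent of $(X,\xi)$, with density $f_0(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Set $Y=e$ on $G$ and $Y=L\xi+e$ on $G^c$. Then $P_\theta\in\mathcal P_L$ for $|\theta|\le1$.

On $G^c$, the conditional mean of $\rho_\tau(Y-z)-\rho_\tau(Y)$ equals $(1/2-\theta v/2-\tau)z$ plus a remainder in $[0,(|z|-L+1)_+]$. Consequently,
$$R_\theta(q)-R_\theta(0)=\Psi(q)-\frac\theta2E\Big[v\int q\,d\tau\Big]+\Omega_\theta(q),\qquad0\le\Omega_\theta(q)\le E\int(|q|-L+1)_+d\tau, \tag{S.12}$$
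where
$$\Psi(q)=E[1_G\{\ell(q,e)-\ell(0,e)\}]+E\Big[1_{G^c}\int(1/2-\tau)q\,d\tau\Big]$$
depends on neither $L$ nor $\theta$.

*The functional $\Psi$ attains its minimum.* Put $h_q=\int(2\tau-1)q\,d\tau\in V$, so that $|h_q|\le\gamma\int|q|$. Using $\rho_\tau(-z)=|z|/2+(1/2-\tau)z$ and (S.11), we find
$$\Psi(q)\ge\frac12E\Big[1_G\int|q|\Big]-\frac12Eh_q-2\ge\frac{1-\gamma/a}2E\Big[1_G\int|q|\Big]-2 .$$
If $\delta\in V\otimes\mathcal B$ vanishes on $G$, then $Eh_\delta=0$ by (S.11), so $\Psi(q+\delta)=\Psi(q)$. Thus $\Psi$ is continuous and coercive modulo such directions. It has a minimizer $q^0$, and every $q^0+tv$ is also a minimizer.

*Two-point bound.* Choose $C_0>0$ with $|q^0(x,\tau)|\le C_0|b(\tau)|$. Put $q_\pm=q^0\pm Lv/4$ and $\theta=1/(4\sqrt n)$. If $L\ge\max(4,2C_0L_n)$, the remainders in (S.12) at $q_\pm$ are at most $C_0n^{-1/2}$.

Suppose also that $L\ge64C_0/Ev^2$. Then every $q\in V\otimes\mathcal B$ satisfies
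$$\{R_\theta(q)-R_\theta(q_+)\}+\{R_{-\theta}(q)-R_{-\theta}(q_-)\}\ge\frac{\theta L\,Ev^2}4-\frac{2C_0}{\sqrt n}\ge\frac{L\,Ev^2}{32\sqrt n}. \tag{S.13}$$
So every $q$ has excess risk at least $LEv^2/(64\sqrt n)$ under one of $P_{\pm\theta}$.

We have $\mathrm{KL}(P_{\pm\theta},P_0)\le\chi^2(P_{\pm\theta},P_0)\le\theta^2$. Pinsker's inequality gives $\mathrm{TV}(P_\theta^n,P_{-\theta}^n)<1/2$, and (3.2) follows.

If $b$ is bounded and $L$ is large, then $\Omega_0(q_\pm)=0$. Both $q_+$ and $q_-$ then minimize $R_0$.

*Upper bound.* From $R_n(\hat q)\le R_n(0)$ and (S.1), we get $n^{-1}\sum_i\|\hat q(X_i)\|=O_p(L)$. The uniform law of large numbers on the unit sphere of $V\otimes\mathcal B$ gives $\|\hat q\|_2=O_p(L)$. Also $\|q^*\|_2\le CL$. Then (S.3), with $r$ a large multiple of $L$, gives $\mathcal E_V(\hat q)=O_p(L/\sqrt n)$.

*Theorem 2(ii).* Apply the construction to $V_D$, so that $(D,Y)$ is independent of $U$. Averaging any $q\in V\otimes\mathcal B$ over $U$ gives an element of $V_D\otimes\mathcal B$. By Jensen's inequality, this increases neither $R_\theta$ nor $R_{-\theta}$. Hence (S.13) holds on all of $V\otimes\mathcal B$, with the same constants. ∎

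### S5. Proof of Proposition 1

Let $\mathcal C$ be the convex hull of $\bigcup_s\{q_s+\delta:\delta\in V_s\otimes\mathcal B,\ \|\delta\|_2\le M/\nu\}$. For large $M$, all $\hat\mu_w$ lie in $\mathcal C$ with probability arbitrarily close to one.

Let $z_s$ be a vector of orthonormal basis functions for $V_s$, so that $|z_s|\le\nu$. For independent random signs $\varepsilon_i$,
$$\sup_{q\in\mathcal C}\Big|\frac1n\sum_i\varepsilon_iq(X_i,\tau)\Big|\le\max_s\Big\{\Big|\frac1n\sum_i\varepsilon_iq_s(X_i,\tau)\Big|+\frac{M|b(\tau)|}\nu\Big|\frac1n\sum_i\varepsilon_iz_s(X_i)\Big|\Big\}.$$
Given the covariates, each term in braces has mean at most $C|b(\tau)|/\sqrt n$ and bounded differences $C|b(\tau)|/n$. The maximum therefore has mean at most $C|b(\tau)|\sqrt{\log S/n}$.

Symmetrization and contraction at each $\tau$ now give
$$E\sup_{q\in\mathcal C}|(R_n-R)(q)-(R_n-R)(0)|\le C\sqrt{\log S/n}.$$
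The penalty in (2.1) varies over $\mathbb W$ by at most $\lambda_n(\bar\phi-\min_s\phi_s)/n$. The claim follows. ∎

### S6. Proof of Theorem 3

As in Lecué (2007), we use a region where the loss is linear. The additional task is to make the fitted PLAMs differ essentially only there, while each of them remains well conditioned.

*Covariates and candidates.* Let $W$ take the values $0,1,2$ with probabilities $1/13,6/13,6/13$.

- Given $W=0$, let $X_1,\dots,X_S$ be independent and uniform on $[-1,1]$.
- Given $W=1$ or $W=2$, let $X_s=\varepsilon_sU_0$, where $U_0$ is uniform on $[0,1]$ and the $\varepsilon_s$ are independent random signs.

Each single $X_s$ is uniform and independent of $W$. Candidate $s$ is nonlinear in $X_s$ and linear in all the other covariates.

An element of $V_s$ has the form $v=h(X_s)+\sum_{i\ne s}\beta_iX_i+(\alpha+\beta W)$ with $Eh=0$. These summands are orthogonal given each value of $W$. Since $W$ takes two distinct values on $\{W>0\}$, it follows that
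$$E[v^21\{W>0\}]\ge cEv^2,\qquad\nu(V_s)^2\le C\phi,\qquad\phi:=\dim V_s=S+J. \tag{S.14}$$

*Response.* Let $g$ be the function in the table of Section 4.1. Let $e$ be independent noise with density $f_0$ and distribution function $F_0$. Define
$$m(t)=\int g(\tau)[2F_0\{tg(\tau)\}-1]d\tau,\qquad m_0=\int(2\tau-1)g=\gamma\int|g| .$$
The function $m$ is continuous, with $m(0)=0$ and $m(\infty)=\int|g|$. Since $\gamma<3/4$, there are $t_1,t_2>0$ with $m(t_1)=4m_0/3$ and $m(t_2)=5m_0/6$. Put $t_0=0$. Direct calculation gives
$$E\{m(t_W)-m_0\}=0,\qquad E[W\{m(t_W)-m_0\}]=0. \tag{S.15}$$

Let $\sigma=\max(t_1,t_2)$ and $\theta=\sqrt{\log S/(2n)}$. Set
$$Y=U_0^2+\sigma We/t_W\ \ \text{if }W>0,\qquad Y=3\xi+e\ \ \text{if }W=0 .$$
Under $P_0$, $\xi$ is a fair sign. Under $P_j$, it has $P_j(\xi=1\mid X)=\{1+\theta(X_j^2-1/3)\}/2$. The response is uniformly bounded, and its conditional density is at most 1 and has a bounded derivative. Write $R^{(j)}$ for the risk under $P_j$.

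*Population calculation.* Put $q_s=X_s^2+\sigma Wg(\tau)\in V_s\otimes\mathcal B$ and $q_w=\sum_sw_sq_s$. On $\{W>0\}$, all the $q_w$ coincide. On $\{W=0\}$, they lie in $[0,1]$, where the density of $Y$ vanishes. Under $P_j$, therefore,
$$F(q_w\mid X)-\tau=[F_0\{t_Wg(\tau)\}-\tau]-\tfrac\theta2(X_j^2-1/3)1\{W=0\}. \tag{S.16}$$

The bracket is odd in $\tau$, so it is orthogonal to the even functions in $\mathcal B$. Its integral against $g$ is $\{m(t_W)-m_0\}/2$. By (S.15) and the independence of each $X_s$ from $W$, the bracket is orthogonal to $(V_1+\dots+V_S)\otimes\mathcal B$. So (S.2) gives, for $\delta$ in that space,
$$|R^{(j)}(q_w+\delta)-R^{(j)}(q_w)|\le\theta\|\delta\|_2+\|\delta\|_2^2/2. \tag{S.17}$$

Between $q_j$ and $q_w$, the second term of (S.2) vanishes. Since $\mathrm{Var}(X_j^2)=4/45$,
$$R^{(j)}(q_w)-R^{(j)}(q_j)=\frac\theta2\cdot\frac1{13}\cdot\frac4{45}(1-w_j)=\frac{2\theta}{585}(1-w_j). \tag{S.18}$$

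*Curvature of each candidate.* There are a fixed interval of levels around $1/2$ and a constant $r_0>0$ such that $f(q\mid X)\ge c$ at these levels whenever $W>0$ and $\|q-q_s\|_\infty\le r_0$. By (A1) and (S.14), for such $q$,
$$E\int f(q\mid X)\delta^2d\tau\ge c\|\delta\|_2^2\qquad(\delta\in V_s\otimes\mathcal B). \tag{S.19}$$
Combining this with (S.2) and (S.16), we obtain
$$R^{(j)}(q_s+\delta)-R^{(j)}(q_s)\ge c\|\delta\|_2^2-\theta\|\delta\|_2\qquad(\delta\in V_s\otimes\mathcal B,\ \|\delta\|_\infty\le r_0). \tag{S.20}$$
By convexity, the pseudo-true fit under $P_j$ satisfies $\|q_s^*-q_s\|_\infty\le C\theta\sqrt\phi\to0$.

*Proof of (i).* Conditions (C1) and (C3) ask for a fourth moment, marginal densities bounded above and below, a well-conditioned Gram matrix for the linear covariates, and a bounded conditional density with bounded derivative. These hold by construction.

Condition (C2), in the population form that LM also give, concerns the normalization of the centered spline basis. Take any such basis whose Gram eigenvalues are of order $1/J$; the choice does not affect the fits. The matrix $\boldsymbol\Sigma^{(s)}$ of LM then has eigenvalues of order $1/J$.

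For (C4), it remains to show that the Hessian form and the variance of the score at $q_s^*$ are both of order $\|\delta\|_2^2$. Both upper bounds are immediate, and (S.19) is the lower bound for the Hessian. The variance of the score is at least
$$E\Big[1\{W>0\}\,\mathrm{Var}\Big(\int1\{Y<q_s^*(X,\tau)\}\delta(X,\tau)d\tau\ \Big|\ X\Big)\Big].$$
With $q_s$ in place of $q_s^*$, the inner integral is $\int1\{e<t_Wg(\tau)\}\delta(X,\tau)d\tau$. By (A1), this is a nonconstant continuous function of $e\in(-1,1)$ whenever $\delta(X)\ne0$, so its variance is positive.

That conditional variance depends only on $W$, $\delta(X)$ and $q_s^*(X)-q_s(X)$. It is continuous in the last two by dominated convergence. By compactness of the unit sphere of $\mathcal B$, it is at least $c\|\delta(X)\|^2$ for large $n$. Now (S.14) completes the verification.

*Proof of (ii).* Choose $M_n\to\infty$ with $M_n^2\phi^2\log S=o(n)$, and put $r=C\sqrt{M_n\phi\log S/n}$. Then $\nu(V_s)r\to0$ and $\theta r+r^2=o(\theta)$.

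Apply (S.3) around each $q_s$ with $t=M_n\log S$, and use (S.20) and convexity. For large $C$, we get $\max_s\|\hat\mu_s-q_s\|_2\le r$ with $P_j$-probability at least $1-S^{1-M_n}$, which tends to one. On this event, (S.17) and (S.18) give, uniformly in $w$,
$$R^{(j)}(\hat\mu_w)-R^{(j)}(\hat\mu_j)\ge\frac{2\theta}{585}(1-w_j)-o(\theta).$$
If $w_j\le1/2$, the right side exceeds $10^{-3}\sqrt{\log S/n}$ for large $n$.

The events $A_j=\{\tilde w_j>1/2\}$ are disjoint, and $\chi^2(P_j,P_0)\le\theta^2$. Two applications of the Cauchy–Schwarz inequality give
$$\frac1S\sum_jP_j^n(A_j)\le(1+\theta^2)^{n/2}\,\frac1S\sum_jP_0^n(A_j)^{1/2}\le S^{1/4}S^{-1/2}\le2^{-1/4}.$$
Since $1-2^{-1/4}>0.15$, part (ii) follows.

*Proof of (iii).* The $q_s$ are uniformly bounded, $\nu(V_s)r\to0$, and all $\phi_s$ are equal. Proposition 1 applies, with constants free of $j$. ∎
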